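\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\raff}{\rho_{\mathrm{aff}}}
\newcommand{\reuc}{\rho_{\mathrm{euc}}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{The price of affine invariance in Hamiltonian descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamiltonian descent minimizes a sum $h+g$ of convex functions by following a
damped flow driven by $\nabla h$ and $\nabla g^*$. The flow is affine invariant,
so it performs as well in every coordinate system as it does in the best one. In
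this paper we ask whether a discrete method can have this property at no cost.
Suppose that $h$ is $L$-smooth and $g$ is $\mu$-strongly convex in some Euclidean
norm, which the method is not told, and let $\kappa=L/\mu$. We determine the
optimal linear rate for every $\kappa$. It is $\rho^2$ per iteration, where
$\sqrt\rho/(1-\rho)+\artanh\sqrt\rho=(\pi/2)\sqrt\kappa$, which is about
$1-4/(\pi\sqrt\kappa)$ for large $\kappa$. An explicit multistep discretization
of the flow attains this rate, improving on the $1-1/\sqrt\kappa$ of invariant
methods of Nesterov type. A matching lower bound holds for all deterministic
methods that use these two gradients and the corresponding function values. The
rate is strictly worse than what is possible when the norm is known: for large
$\kappa$, affine invariance costs a factor of $\pi/2$ in the number of iterations.
We conclude by extending the optimal rate to smooth convex Hamiltonians that are
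not separable.
\end{abstract}

\section{Introduction and prior work}
A composite optimization problem has the form
\begin{equation}
\label{e-primal}
\mbox{minimize}\quad h(y)+g(y)
\end{equation}
over $y\in\reals^m$, where $h$ and $g$ are convex and any data matrix has been
absorbed into $h$. When $h$ and the conjugate $g^*$ are differentiable, a
primal-dual solution $z_\star=(y_\star,q_\star)$ is characterized by
$q_\star=-\nabla h(y_\star)$ and $y_\star=\nabla g^*(q_\star)$. O'Donoghue and
Maddison \cite{om} treat $y$ as a position and $q$ as a momentum, with the partial
duality gap
\begin{equation}
\label{e-ham}
\Hc(y,q)=D_h(y,y_\star)+D_{g^*}(q,q_\star)
\end{equation}
as the energy, where $D$ denotes the Bregman divergence. Their
\emph{Hamiltonian descent} flow is
\begin{equation}
\label{e-flow}
\dot y_t=\nabla g^*(q_t)-y_t,\qquad \dot q_t=-\nabla h(y_t)-q_t,
\end{equation}
and it satisfies $\Hc(y_t,q_t)\le e^{-t}\Hc(y_0,q_0)$. The flow never adds a
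primal vector to a dual vector, so it is unaffected by a linear change of
variables. Those authors observe that their discrete-time bounds do not reflect
this invariance, and suggest looking for a tighter analysis that does.

We ask how fast \emph{any} affine invariant method can be. Such a method does as
well in bad coordinates as it does in good ones. It does not follow that it does
as well as the best method that is handed the good coordinates. We show that it
cannot, and we compute the exact loss.

The explicit discretization of (\ref{e-flow}) is a generalized Frank--Wolfe method
with dual averaging, which was analyzed by Zhao and Zhu \cite{zz}. Acceleration is
possible without losing invariance. If $g$ itself serves as the
distance-generating function in a method of Nesterov type, such as those of Lan
and Zhou \cite{lz1,lz2}, then each proximal step is an evaluation of $\nabla g^*$.
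See \cite{bl,cx} for recent methods in this vein. In terms of the condition number
$\kappa$, the best guarantees that we know of for such methods reduce the error by
a factor $1-(1+o(1))/\sqrt\kappa$ per iteration. A different approach to affine
invariance, which builds a norm from a known feasible set, is taken in \cite{dgj}.

When the Euclidean norm is given, the exact rate is known. The triple momentum
method \cite{tmm} and its refinement \cite{item} reduce the squared error by
$1-(2+o(1))/\sqrt\kappa$ per iteration, and Drori and Taylor \cite{dt} proved that
this is optimal. The result was recently extended to composite problems, using the
Euclidean proximal operator \cite{proxitem}. None of these methods is affine
invariant. We prove that the optimal constant for invariant methods is neither $1$
nor $2$, but $4/\pi$.

Several of our tools come from this literature. The upper bound starts from the
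weighted pair of convexity inequalities used in \cite{lrp,tmm}. Our description of
methods by probability measures is the Herglotz representation of functions with
positive real part, and is in the spirit of the control-theoretic synthesis in
\cite{se}. The lower bound uses smoothed maxima of affine functions, as in
\cite{drori,dt}, and the resisting oracle of Nemirovski and Yudin \cite{ny}. The
new ingredients are the constraint that invariance places on the measure, its
extremal solution, and a hard problem that matches it.

\subsection{Smoothness and the convex conjugate}
We write $\|\cdot\|$ for the standard Euclidean norm,
$g^*(q)=\sup_y(q^Ty-g(y))$, and
$D_\phi(x',x)=\phi(x')-\phi(x)-\nabla\phi(x)^T(x'-x)$. We need two standard facts.
A closed, proper, convex function is $(1/s)$-strongly convex if and only if its
conjugate has an $s$-Lipschitz gradient. If $\phi$ is convex with an $s$-Lipschitz
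gradient, then \cite[Theorem 2.1.5]{nesterov}
\begin{equation}
\label{e-coco}
D_\phi(x',x)\ge\frac1{2s}\|\nabla\phi(x')-\nabla\phi(x)\|^2
\quad\mbox{for all }x,x'.
\end{equation}

\section{Affine invariance}
Fix $\kappa>0$ and let $s=\sqrt\kappa$. Our only assumption on the problem does not
depend on the choice of coordinates.

\begin{assumption}
\label{a-main}
The functions $h:\reals^m\to\reals$ and $g:\reals^m\to\reals\cup\{\infty\}$ are
closed, proper, and convex. For some positive definite $P$, the function $h$ is
$L$-smooth and $g$ is $\mu$-strongly convex in the norm $(y^TPy)^{1/2}$, with
$L/\mu\le\kappa$.
\end{assumption}

A nonsingular matrix $R$ turns the problem $(h,g)$ into $(h\circ R,g\circ R)$.
Points transform as $(y,q)\mapsto(R^{-1}y,R^Tq)$, and the value of $\Hc$ is
unchanged. We call a problem \emph{normalized} if $\nabla h$ and $\nabla g^*$ are
both $s$-Lipschitz in the standard norm. Taking $R=(\mu sP)^{-1/2}$ shows that
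assumption \ref{a-main} holds exactly when some $R$ normalizes the problem.

By a \emph{method} we mean a deterministic algorithm that is given $\kappa$ and a
starting point $z^0=(y^0,q^0)$, and that accesses the problem through the two
oracles
\[
y\mapsto(h(y),\nabla h(y)),\qquad q\mapsto(g^*(q),\nabla g^*(q)).
\]
It may adapt to the answers in any way and has unlimited memory. A method is
\emph{affine invariant} if transforming the problem and the starting point by $R$
transforms all its queries and its output in the same way.

Let $\gamma\in(0,1)$ be the unique solution of
\begin{equation}
\label{e-rate}
\frac2\pi\left(\frac{\gamma}{1-\gamma^2}+\artanh\gamma\right)=\sqrt\kappa,
\qquad\mbox{and set}\quad\raff=\gamma^2 .
\end{equation}
The first term dominates as $\kappa\to\infty$, so
$1-\raff^2\sim4/(\pi\sqrt\kappa)$. With $\rho=\raff$, consider the scheme
\begin{equation}
\label{e-scheme}
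\begin{split}
y^k&=\rho^2y^{k-1}+\sum_{l\ge0}c_{2l+1}\nabla g^*(q^{k-1-l}),\\
q^k&=\rho^2q^{k-1}-\sum_{l\ge0}c_{2l+1}\nabla h(y^{k-l}),
\end{split}
\end{equation}
for $k\ge1$, where $(y^k,q^k)=z^0$ for $k<0$ and
\begin{equation}
\label{e-weights}
c_j=\frac{4\gamma^j}{\pi s}\left(\frac1j-\frac{\rho j}{j^2-4}\right),
\qquad j=1,3,5,\ldots.
\end{equation}
We shall see that these weights sum to $1-\rho^2$. Thus (\ref{e-scheme}) is an
explicit multistep discretization of (\ref{e-flow}) with step size $1-\rho^2$.
Each sum contains only finitely many distinct gradients, and each iteration calls
each oracle once.

\begin{theorem}
\label{t-main}
Let $\kappa>0$ and $N\ge1$.
\begin{itemize}
\item[(a)] The scheme (\ref{e-scheme})--(\ref{e-weights}) is affine invariant. On
every problem satisfying assumption \ref{a-main}, the point
$\hat z=(y^N,q^{N-1})$, which takes $N$ calls to each oracle, satisfies
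\[
\Hc(\hat z)\le16\,\raff^{2N-2}\,\Hc(z^0).
\]
\item[(b)] Let $m\ge6N+6$ and $z^0=0$. For every method that makes at most $N$
calls to each oracle, there is a problem satisfying assumption \ref{a-main} on
which its output $\hat z$ satisfies
\[
\Hc(\hat z)\ge\raff^{2N}\,\Hc(z^0)>0.
\]
If the method is affine invariant, the problem can be taken to be normalized.
\end{itemize}
\end{theorem}

We prove part (a) in \S\ref{s-upper} and part (b) in \S\ref{s-lower}.

\section{Discretizations}
\label{s-upper}
We analyze a family of schemes that includes both invariant and non-invariant
ones, which will show where the loss arises. In this section $\gamma\in(0,1)$ is a
free parameter and $\rho=\gamma^2$. Given a probability measure $\nu$ on
$[-\pi,\pi]$, define for $j\ge1$
\begin{equation}
\label{e-c}
c_j=\frac{2\gamma^j}{s}\int\sin j\theta\,d\nu\quad(j\mbox{ odd}),\qquad
c_j=-\frac{2\gamma^j}{s}\int\cos j\theta\,d\nu\quad(j\mbox{ even}).
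\end{equation}
We call the pair $(\gamma,\nu)$ \emph{consistent} if
\begin{equation}
\label{e-consistent}
\sum_{j\ \mathrm{odd}}c_j=1-\rho^2,\qquad
\sum_{j\ \mathrm{even}}c_j=\rho^2/s.
\end{equation}
Let $d\tilde\nu=|1-\rho e^{2\ii\theta}|^{-2}d\nu$. By summing two geometric series
(see the appendix) we find that (\ref{e-consistent}) is equivalent to
\begin{equation}
\label{e-consistent2}
2\gamma\int\sin\theta\,d\tilde\nu=s(1-\rho),\qquad\int d\tilde\nu=1.
\end{equation}

It is convenient to interleave the primal and dual sequences. Put
\[
x_{2k}=y^k,\quad a_{2k}=\nabla h(y^k),\qquad
x_{2k+1}=q^k,\quad a_{2k+1}=\nabla g^*(q^k),
\]
again with $(y^k,q^k)=z^0$ for $k<0$. The scheme associated with $(\gamma,\nu)$ is
\begin{equation}
\label{e-general}
x_n=\rho^2(x_{n-2}-a_{n-2}/s)+r_n,\qquad
r_n=\sum_{j\ge1}(-1)^{nj}c_ja_{n-j},\qquad n\ge2.
\end{equation}
Write $E_{2k}=D_h(y^k,y_\star)$ and $E_{2k+1}=D_{g^*}(q^k,q_\star)$ for the two
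parts of the energy.

\begin{theorem}
\label{t-upper}
If $(\gamma,\nu)$ is consistent and the problem is normalized, then the iterates
(\ref{e-general}) satisfy $E_n\le8\rho^{n-1}\Hc(z^0)$ for all $n\ge1$.
\end{theorem}

\begin{proof}
By (\ref{e-consistent}), the constant sequence $(y^k,q^k)=z_\star$ satisfies
(\ref{e-general}). The recursion is linear in $(x_n,a_n)$, so we may subtract this
solution. Equivalently, we assume that $z_\star=0$ and that $h$, $g^*$ and their
gradients vanish at the origin.

Let $\psi_n=E_n-\|a_n\|^2/(2s)$ and $p_n=x_n-a_n/s$. Inequality (\ref{e-coco}),
with $(x',x)$ equal to $(x_n,0)$, $(0,x_n)$ and $(x_{n-2},x_n)$ in turn, reads
\[
\psi_n\ge0,\qquad\psi_n\le a_n^Tp_n,\qquad
\psi_n-\psi_{n-2}\le a_n^T(p_n-p_{n-2}).
\]
Add the last two with weights $1-\rho^2$ and $\rho^2$. For $n\ge2$ this gives
\begin{equation}
\label{e-step}
\psi_n-\rho^2\psi_{n-2}\le a_n^Tr_n-\|a_n\|^2/s.
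\end{equation}

Next we express the right-hand side as the change in the energy of a family of
damped oscillators, one for each frequency $\theta$. Define
\begin{equation}
\label{e-beta}
\beta_n(\theta)=e^{\ii n\theta}\quad(n\mbox{ even}),\qquad
\beta_n(\theta)=-\ii e^{\ii n\theta}\quad(n\mbox{ odd}),
\end{equation}
so that
\begin{equation}
\label{e-betaprod}
\re(\overline{\beta_n}\beta_{n-j})=
\begin{cases}
\cos j\theta&j\mbox{ even},\\
(-1)^{n+1}\sin j\theta&j\mbox{ odd}.
\end{cases}
\end{equation}
Let
\[
Z_n(\theta)=\sum_{l\le n}\gamma^{n-l}\beta_l(\theta)a_l\in\mathbb{C}^m,\qquad
W_n=\frac1s\int\|Z_n\|^2\,d\nu .
\]
By (\ref{e-c}) and (\ref{e-betaprod}) we have
$r_n=-(2\gamma/s)\int\re(\overline{\beta_n}Z_{n-1})\,d\nu$. Expanding
$Z_n=\gamma Z_{n-1}+\beta_na_n$, and applying the Cauchy--Schwarz inequality to
$r_n$, we obtain
\begin{equation}
\label{e-W}
W_n=\rho W_{n-1}-a_n^Tr_n+\|a_n\|^2/s,\qquad
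\|r_n\|^2\le(4\rho/s)W_{n-1}.
\end{equation}
Adding the identity in (\ref{e-W}) to (\ref{e-step}) shows that
\[
V_n=\psi_n+\rho\psi_{n-1}+W_n
\]
satisfies $V_n\le\rho V_{n-1}$ for $n\ge2$. Using (\ref{e-step}) once more, and then
the inequality in (\ref{e-W}),
\[
E_n\le\rho^2\psi_{n-2}+a_n^Tr_n-\frac{\|a_n\|^2}{2s}
\le\rho^2\psi_{n-2}+\frac s2\|r_n\|^2
\le2\rho V_{n-1}\le2\rho^{n-1}V_1.
\]

It remains to bound $V_1$. The history before the start is constant, so
$Z_1=(\beta_1a_1+\gamma a_0)/(1-\rho e^{-2\ii\theta})$. Since $\tilde\nu$ has mass
one, $W_1\le(2/s)(\|a_0\|^2+\|a_1\|^2)$, and therefore
$V_1\le4(E_0+E_1)=4\Hc(z^0)$. This proves the claim for $n\ge2$, and the case
$n=1$ is immediate.
\end{proof}

\subsection{Invariant schemes}
The scheme (\ref{e-general}) mixes primal and dual vectors only through the term
$-\rho^2a_{n-2}/s$ and the terms of $r_n$ with $j$ even. These cancel when
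$c_2=\rho^2/s$ and $c_4=c_6=\cdots=0$, which prescribes all the even cosine moments
of $\nu$. The prescription is met by
\begin{equation}
\label{e-nu}
d\nu=\frac1{2\pi}(1-\rho\cos2\theta)(1+S(\theta))\,d\theta
\end{equation}
for any odd measurable function $S$ with $|S|\le1$. Let
$\sigma_j=(1/\pi)\int_{-\pi}^{\pi}S(\theta)\sin j\theta\,d\theta$, so that
$\sigma_{-1}=-\sigma_1$. Then (\ref{e-general}) reduces to (\ref{e-scheme}) with
\begin{equation}
\label{e-cS}
c_j=\frac{\gamma^j}{s}\Big(\sigma_j-\frac\rho2(\sigma_{j+2}+\sigma_{j-2})\Big),
\qquad j\mbox{ odd}.
\end{equation}
The second condition in (\ref{e-consistent}) holds automatically. We check in the
appendix that the first one becomes
\begin{equation}
\label{e-rateS}
\frac{\sigma_1\gamma}{1-\gamma^2}+\sum_{j\ge1\ \mathrm{odd}}\sigma_j\gamma^j=2s.
\end{equation}

\begin{proof}[Proof of theorem \ref{t-main}(a)]
Take the square wave $S(\theta)=\operatorname{sign}\theta$, for which
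$\sigma_j=4/(\pi j)$ when $j$ is odd. Then (\ref{e-cS}) is (\ref{e-weights}) and
(\ref{e-rateS}) is (\ref{e-rate}). The scheme (\ref{e-scheme}) is affine invariant
because
\[
\nabla(h\circ R)(R^{-1}y)=R^T\nabla h(y),\qquad
\nabla(g\circ R)^*(R^Tq)=R^{-1}\nabla g^*(q).
\]
We may therefore assume that the problem is normalized. Theorem \ref{t-upper} then
gives $\Hc(\hat z)=E_{2N}+E_{2N-1}\le16\raff^{2N-2}\Hc(z^0)$.
\end{proof}

\subsection{Schemes that use the norm}
\label{s-euc}
For comparison we need the best rate on normalized problems when invariance is not
required. The benchmark is the triple momentum rate \cite{tmm,dt,proxitem},
\[
\reuc=1-1/\sqrt{1+\kappa}.
\]
We recover it here only to confirm that it is available with our two oracles.

For a consistent pair, both $\nu$ and $\tilde\nu$ have mass one. Since
$|1-\rho e^{2\ii\theta}|^2=(1-\rho)^2+4\rho\sin^2\theta$, this gives
$1=(1-\rho)^2+4\rho\int\sin^2\theta\,d\tilde\nu$. Combining it with
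(\ref{e-consistent2}),
\begin{equation}
\label{e-var}
(1+\kappa)(1-\rho)^2=1-4\rho\operatorname{Var}_{\tilde\nu}(\sin\theta).
\end{equation}
So the best choice is a single oscillator. Indeed, take $\rho=\reuc$ and let $\nu$
be the point mass at the angle $\theta\in(0,\pi/2)$ with
$\sin^2\theta=(2-\rho)/4$. Then $\tilde\nu=\nu$ and
$\kappa(1-\rho)^2=\rho(2-\rho)$, so (\ref{e-consistent2}) holds and theorem
\ref{t-upper} applies. By contrast, the invariant measures (\ref{e-nu}) are spread
over a continuum of frequencies. The variance in (\ref{e-var}) is then positive,
and so $\raff>\reuc$ for every $\kappa$.

\section{Lower bound}
\label{s-lower}
So far the loss has appeared only within one family of schemes. We now show that no
method avoids it. In this section $\gamma$ solves (\ref{e-rate}) and $\rho=\raff$.
We allow a method $K\ge1$ \emph{joint queries}, each of which evaluates both oracles
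at a point $(y,q)$. Theorem \ref{t-main}(b) follows from the case $K=2N$ of the
next result.

\begin{theorem}
\label{t-lower}
Let $m\ge3K+6$. There is a normalized problem $(h,g)$ on $\reals^m$ with the
following property. For every method that starts at $z^0=0$ and makes at most $K$
joint queries, there is a nonsingular $R$ such that its output on
$(h\circ R,g\circ R)$ satisfies $\Hc(\hat z)\ge\raff^K\Hc(0)>0$. If the method is
affine invariant, we may take $R=I$.
\end{theorem}

\subsection{A hard problem}
We build the problem from the same functions (\ref{e-beta}) that appeared in the
upper bound. Give the complex-valued functions on $(0,\pi)$ the real inner product
$\langle u,v\rangle=\frac12\int_0^\pi\re(\overline uv)\sin\theta\,d\theta$, and let
$b_n=\gamma^n\beta_n$ for $n\ge0$. By (\ref{e-betaprod}), for $n\ge l$,
\begin{equation}
\label{e-gram}
\langle b_n,b_l\rangle=
\begin{cases}
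\gamma^{n+l}/(1-(n-l)^2)&n-l\mbox{ even},\\
(-1)^{n+1}(\pi/4)\gamma^{2n-1}&n-l=1,\\
0&n-l=3,5,\ldots.
\end{cases}
\end{equation}
Let $G_{nl}=\langle b_n,b_l\rangle$ when $n-l$ is even and $G_{nl}=0$ otherwise.
The infinite matrix $G$ is positive semidefinite, its entries are absolutely
summable, and its off-diagonal entries are nonpositive. Equation (\ref{e-rate})
enters through the identity
\begin{equation}
\label{e-rows}
\frac1s\sum_{l\ge n}G_{nl}=\frac\pi4(\gamma^{2n-1}-\gamma^{2n+1}),
\end{equation}
which we verify in the appendix. Define the summable sequence
\[
\lambda_0=-\frac{\pi}{4\gamma},\qquad
\lambda_n=-\frac1s\sum_{0\le l<n}G_{nl}\quad(n\ge1).
\]

To get a problem in finite dimension we merge the tails of the sequence $b_n$. Let
$d$ be the even element of $\{K+1,K+2\}$, and let
\[
T=\{(\tau_n)_{n\ge0}\mid0\le\tau_n\le1\mbox{ for all }n,\
\tau_{n+2}=\tau_n\mbox{ for }n\ge d\},
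\]
which is a cube of dimension $d+2$. Put $\tilde b_n=b_n$ for $n<d$, and
$\tilde b_n=b_n+b_{n+2}+\cdots$ for $n=d,d+1$. We identify the span of
$\tilde b_0,\ldots,\tilde b_{d+1}$ isometrically with a subspace of $\reals^m$. For
$\tau\in T$ this subspace contains
\[
u(\tau)=\sum_{n\ \mathrm{even}}\tau_nb_n,\qquad
v(\tau)=\sum_{n\ \mathrm{odd}}\tau_nb_n.
\]
The hard problem is given by
\begin{equation}
\label{e-hard}
\begin{split}
h(y)&=\max_{\tau\in T}\Big(-u(\tau)^Ty-\frac1{2s}\|u(\tau)\|^2
-\sum_{n\ \mathrm{even}}\lambda_n\tau_n\Big),\\
g^*(q)&=\max_{\tau\in T}\Big(v(\tau)^Tq-\frac1{2s}\|v(\tau)\|^2
-\sum_{n\ \mathrm{odd}}\lambda_n\tau_n\Big).
\end{split}
\end{equation}
Each of these is the conjugate of the sum of $\|\cdot\|^2/(2s)$ and a polyhedral
convex function, so the problem is normalized. The gradients are $-u(\tau)$ and
$v(\tau)$, for any maximizer $\tau$.

The even and odd coordinates of $\tau$ vary independently, so we can carry out both
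maximizations at once. For $z=(y,q)$ we have
$h(y)+g^*(q)=\max_{\tau\in T}\Phi(z,\tau)$, where
\begin{equation}
\label{e-Phi}
\Phi(z,\tau)=\sum_{n=0}^{d+1}\tau_nw_n(z)-\frac1{2s}\tau^TG\tau-\lambda^T\tau,
\qquad
w_n(z)=\begin{cases}-\tilde b_n^Ty&n\mbox{ even},\\
\tilde b_n^Tq&n\mbox{ odd}.\end{cases}
\end{equation}
We say that $z$ has \emph{depth at most} $k$ if $w_n(z)=0$ for $k<n\le d+1$.

\begin{lemma}
\label{l-chain}
Let $z$ have depth at most $k$, where $0\le k\le K$. Then $\Phi(z,\cdot)$ has a
maximizer supported on $\{0,\ldots,k\}$, and $\Hc(z)\ge\rho^k\Hc(0)>0$.
\end{lemma}

\begin{proof}
We first show that the solution is $z_\star=(v(\ones),u(\ones))$, where $\ones$ is
the sequence of ones. By (\ref{e-gram}), the coefficient of $\tau_n$ in
$-u(\tau)^Tv(\ones)+v(\tau)^Tu(\ones)$ is $(\pi/4)(\gamma^{2n-1}-\gamma^{2n+1})$
for $n\ge1$, and is $-(\pi/4)\gamma$ for $n=0$. By (\ref{e-rows}), subtracting
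$\lambda_n$ leaves $(G\ones)_n/s$ in both cases. Hence
\[
\Phi(z_\star,\tau)=\frac1{2s}\ones^TG\ones-\frac1{2s}(\ones-\tau)^TG(\ones-\tau),
\]
and $\tau=\ones$ is a maximizer. It follows that $\nabla h(y_\star)=-q_\star$ and
$\nabla g^*(q_\star)=y_\star$, as required. The affine function $\Phi(\cdot,\ones)$
is tangent to $h(y)+g^*(q)$ at $z_\star$, and so
\begin{equation}
\label{e-Hmax}
\Hc(z)=\max_{\tau\in T}\Phi(z,\tau)-\Phi(z,\ones).
\end{equation}

Now write $\tau\in T$ as $\tau'+\tau''$, where $\tau'$ keeps the coordinates
$0,\ldots,k$. Since $k<d$ we have $\tau'\in T$. Since $z$ has depth at most $k$,
\begin{equation}
\label{e-cut}
\Phi(z,\tau')-\Phi(z,\tau)=\frac1{2s}(\tau'')^TG\tau''
+\sum_{n>k}\tau_n\Big(\lambda_n+\frac1s\sum_{l\le k}G_{nl}\tau_l\Big).
\end{equation}
Every bracket is nonnegative, by the definition of $\lambda_n$ and because
$G_{nl}\le0$ for $l<n$ and $\tau_l\le1$. Truncating a maximizer therefore gives a
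maximizer, which is the first claim.

For $\tau=\ones$ the right-hand side of (\ref{e-cut}) equals
\[
\frac1{2s}\sum_{n,l>k}G_{nl}-\frac1s\sum_{k<l<n}G_{nl}
=\frac1{2s}\sum_{n>k}G_{nn}=\frac{\rho^{k+1}}{2s(1-\rho)}.
\]
By (\ref{e-Hmax}) this is a lower bound on $\Hc(z)$. It remains to show that the
bound is attained for $z=0$ and $k=0$. By the first claim we need only maximize
$\pi\tau_0/(4\gamma)-\tau_0^2/(2s)$ over $[0,1]$. Equation (\ref{e-rate}) implies
$\pi s/4\ge\gamma$, so the maximum is at $\tau_0=1$. Thus
$\Hc(0)=\rho/(2s(1-\rho))$.
\end{proof}

\subsection{The price of invariance}
To see how the lemma yields theorem \ref{t-lower}, suppose that a method keeps $y$
in the span of the observed gradients of $g^*$, and $q$ in the span of the observed
gradients of $h$. If these gradients involve only $b_0,\ldots,b_{k-1}$, then the
next query has depth at most $k$, by the last line of (\ref{e-gram}). Its answer
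then involves only $b_0,\ldots,b_k$. So the output after $K$ queries has depth at
most $K$. A method that knows the norm can escape this chain by adding a gradient
of $h$ to $y$, since the inner products in the first line of (\ref{e-gram}) never
vanish. In the appendix we complete the proof of theorem \ref{t-lower} by choosing
$R$ so that no such step is of any use.

\begin{corollary}
\label{c-price}
Consider normalized problems of all dimensions. The number of calls to each oracle
that is necessary and sufficient to guarantee $\Hc(\hat z)\le\delta\,\Hc(z^0)$, for
$0<\delta<1$, is
\[
\frac{\log(1/\delta)}{2\log(1/\rho)}+O_\kappa(1),
\]
where $\rho=\raff$ for affine invariant methods and $\rho=\reuc$ for arbitrary
methods. The ratio $\log\reuc/\log\raff$ of the leading terms exceeds $1$ for every
$\kappa$, and tends to $\pi/2$ as $\kappa\to\infty$.
\end{corollary}

\begin{proof}
The invariant case is theorem \ref{t-main}. In \S\ref{s-euc} we proved the upper
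bound for arbitrary methods and the inequality $\raff>\reuc$. For the remaining
lower bound we use \cite[Corollary 3]{dt}. It states that on $L$-smooth,
$\mu$-strongly convex functions $f$ on $\reals^{2N+1}$ whose minimizer is within
distance $1$ of the starting point, every deterministic method with $N$
first-order oracle calls has worst-case distance to the minimizer at least
$(\mu/L)^{1/4}(1-\sqrt{\mu/L})^N$. Take $\mu=1/s$, $L=s+1/s$,
$g=\|\cdot\|^2/(2s)$, $h=f-g$ and $z^0=0$. Then
$\Hc(y,q)\ge\|sq-y_\star\|^2/(2s)$ and $\Hc(0)\le(1+\kappa)/(2s)$, so the
worst-case value of $\Hc(\hat z)/\Hc(0)$ is at least $(1+\kappa)^{-3/2}\reuc^{2N}$.
Finally, $1-\reuc\sim1/\sqrt\kappa$ and $1-\raff\sim2/(\pi\sqrt\kappa)$.
\end{proof}

The ratio is about $1.15$, $1.44$ and $1.55$ at $\kappa=1$, $10^2$ and $10^4$.

The same rate governs the distance to the solution in normalized coordinates. On
one side, (\ref{e-coco}) gives $\|\nabla g^*(q)-y_\star\|^2\le2s\Hc(y,q)$. On the
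other, in the hard problem a point of depth at most $K$ has $\tilde b_d^Ty=0$,
whereas $|\tilde b_d^Ty_\star|=(\pi/4)\gamma^{2d-1}/(1+\rho)$. Since
$\|\tilde b_d\|\le\gamma^d/(1-\rho)$ and $\|z_\star\|\le2/(1-\rho)$, we get
$\|y-y_\star\|^2\ge c\,\raff^K\|z_\star\|^2$, with $c>0$ depending only on $\kappa$.

\section{General Hamiltonians}
Hamiltonian descent is defined in \cite{om} for a convex $\Hc:\reals^{2m}\to\reals$
that need not be separable. Given a minimizer $z_\star$ with $\Hc(z_\star)=0$, the
flow is
\[
\dot z_t=X(z_t)-z_t,\qquad X(z)=J\nabla\Hc(z)+z_\star,\qquad
J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
\]
For Lipschitz $\nabla\Hc$ that paper proves an $O(1/k)$ rate for the explicit
discretization, and a linear rate if $\Hc$ is also strongly convex. Our results
give the optimal worst-case error to within a factor of $16$, without strong
convexity.

\begin{corollary}
Consider the convex Hamiltonians for which $\Hc\circ M$ has an $s$-Lipschitz
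gradient for some unknown matrix $M$ with $MJM^T=J$. Let $\rho=\raff$ for
$\kappa=s^2$. With the weights (\ref{e-weights}), the iteration
\[
z^n=\rho^2z^{n-2}+\sum_{j\ge1\ \mathrm{odd}}c_jX(z^{n-j})\quad(n\ge2),\qquad
z^n=z^0\quad(n\le1),
\]
satisfies $\Hc(z^{K+1})\le16\rho^K\Hc(z^0)$ after $K$ evaluations of $X$. If
$m\ge3K+6$, then every deterministic algorithm that evaluates $X$ at most $K$ times
has $\Hc(\hat z)\ge\rho^K\Hc(z^0)>0$ on some instance.
\end{corollary}

\begin{proof}
The iteration commutes with translations, by (\ref{e-consistent}). It commutes with
$M$ because $JM^T=M^{-1}J$. So we may assume that $z_\star=0$ and $M=I$. The
composite problem on $\reals^{2m}$ with $h=\Hc$ and $g^*(q)=\Hc(J^Tq)$ is
normalized, and its solution is $(0,0)$. Put $x_n=z^n$ for even $n$ and $x_n=Jz^n$
for odd $n$. Since $\nabla g^*(Jz)=J\nabla\Hc(z)$ and $J^2=-I$, these points follow
(\ref{e-scheme}). We have $E_n=\Hc(z^n)$, and the initial energy is $2\Hc(z^0)$, so
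theorem \ref{t-upper} gives the upper bound.

For the Hamiltonian (\ref{e-ham}) we have $X(y,q)=(\nabla g^*(q),-\nabla h(y))$,
which takes one joint query. The matrix $M=\operatorname{diag}(R^{-1},R^T)$
satisfies $MJM^T=J$. The lower bound therefore follows from theorem \ref{t-lower}.
\end{proof}

\section{Connection to other methods}
\subsection{Gradient extrapolation}
The optimal scheme uses every past gradient. If $S$ in (\ref{e-nu}) is instead a
trigonometric polynomial with $\sigma_1>0$, then only finitely many of the weights
(\ref{e-cS}) are nonzero. Equation (\ref{e-rateS}) has a root in $(0,1)$ by
continuity, the bound of theorem \ref{t-main}(a) holds with the corresponding
$\rho$, and $1-\rho^2\sim\sigma_1/\sqrt\kappa$ as $\kappa\to\infty$.

The choice $S=\sin\theta$ uses two gradients in each update and gives the constant
$1$. It is a symmetric relative of the gradient extrapolation in \cite{lz2}. Three
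gradients already do better: the classical polynomial
$S=(2/\sqrt3)(\sin\theta+\frac16\sin3\theta)$ satisfies $|S|\le1$ and gives
$2/\sqrt3\approx1.155$. More generally, the Fej\'er mean of the square wave, with
$\sigma_j=(4/(\pi j))(1-j/(2\ell))$ for odd $j<2\ell$, satisfies $|S|\le1$ and uses
$\ell+1$ gradients. Its constant is $(4/\pi)(1-1/(2\ell))$. So memory independent
of $\kappa$ is enough to come arbitrarily close to $4/\pi\approx1.273$.

\subsection{Conjugate gradient}
If $h$ and $g$ are both quadratic, then conjugate gradient preconditioned by
$\nabla^2g^*$ can be run with our two oracles. It is affine invariant and attains
the Chebyshev rate, which is optimal for quadratics even when the norm is known
\cite{nesterov}. The gap in corollary \ref{c-price} is therefore invisible on
least-squares problems.

\section{Conclusion}
We determined the fastest linear rate that an affine invariant method can guarantee
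with the two oracles of Hamiltonian descent, and gave a multistep discretization of
the flow that attains it. For large condition numbers its exponent is $4/\pi$ times
that of the known invariant guarantees, and $2/\pi$ times what is possible when the
norm is known. The lower bound concerns deterministic methods in high dimension,
and does not cover richer oracles such as Hessians. The upper bound uses the fact
that the unknown norm is Euclidean, whereas methods of Nesterov type work in any
norm. For general norms our lower bound caps the constant at $4/\pi$, and we do not
know its exact value.

\newpage
\section*{Appendix}
\subsection*{Series identities}
Taking the imaginary part of $\sum_{j\ \mathrm{odd}}(\gamma e^{\ii\theta})^j$ and
the real part of $\sum_{j\ \mathrm{even}}(\gamma e^{\ii\theta})^j$, both over
$j\ge1$, we get
\[
\sum_{j\ \mathrm{odd}}\gamma^j\sin j\theta
=\frac{\gamma(1+\rho)\sin\theta}{|1-\rho e^{2\ii\theta}|^2},\qquad
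1+2\sum_{j\ \mathrm{even}}\gamma^j\cos j\theta
=\frac{1-\rho^2}{|1-\rho e^{2\ii\theta}|^2}.
\]
Integrating against $\nu$ gives
\[
s\sum_{j\ \mathrm{odd}}c_j=2\gamma(1+\rho)\int\sin\theta\,d\tilde\nu,\qquad
1-s\sum_{j\ \mathrm{even}}c_j=(1-\rho^2)\int d\tilde\nu,
\]
so (\ref{e-consistent}) and (\ref{e-consistent2}) are equivalent.

For (\ref{e-rateS}), let $B=\sum_{j\ge1\ \mathrm{odd}}\sigma_j\gamma^j$. Summing
(\ref{e-cS}) and using $\sigma_{-1}=-\sigma_1$,
\[
s\sum_{j\ \mathrm{odd}}c_j
=B-\frac12(B-\sigma_1\gamma)-\frac12(\gamma^4B-\sigma_1\gamma^3)
=\frac{1-\rho^2}{2}\Big(B+\frac{\sigma_1\gamma}{1-\gamma^2}\Big).
\]
This equals $s(1-\rho^2)$ exactly when (\ref{e-rateS}) holds.

For (\ref{e-rows}), we use $2/(4k^2-1)=1/(2k-1)-1/(2k+1)$ and then (\ref{e-rate}):
\[
\gamma^{-2n}\sum_{l\ge n}G_{nl}
=1-\sum_{k\ge1}\frac{\gamma^{2k}}{4k^2-1}
=\frac12+\frac{1-\gamma^2}{2\gamma}\artanh\gamma
=\frac{1-\gamma^2}{2\gamma}\cdot\frac{\pi s}{2}.
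\]

\subsection*{Proof of theorem \ref{t-lower}}
Let $(h,g)$ be the problem (\ref{e-hard}). We may assume that the method makes
exactly $K$ queries. Denote them by $\zeta_0,\ldots,\zeta_{K-1}\in\reals^{2m}$, and
denote the output by $\zeta_K$.

As the method runs, we choose orthonormal vectors $e_0,\ldots,e_{d+1}$ in
$\reals^m$. We require $e_n$ to be orthogonal to both components of $\zeta_k$ for
every $k\le\min(n,K)$, and we choose it once those points are known. This imposes
at most $2(K+1)+d+1\le3K+5$ linear conditions, so the choice is possible. Set
\[
\xi_0=e_0,\qquad
\xi_n=e_n+(\tilde b_n^T\tilde b_{n-1})\,e_{n-1}\quad(1\le n\le d+1).
\]
These vectors have two properties:
\begin{itemize}
\item[(i)] $\xi_n$ is orthogonal to both components of $\zeta_k$ whenever $n>k$.
\item[(ii)] $\xi_n^T\xi_l=\tilde b_n^T\tilde b_l$ whenever $n-l$ is odd. For
$|n-l|=1$ this holds by construction. For $|n-l|\ge3$ both sides vanish, by
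(\ref{e-gram}).
\end{itemize}

We answer the query $\zeta_k$ as follows. In (\ref{e-Phi}), replace $\tilde b_n$ by
$\xi_n$ in the definition of $w_n$, leave $G$ and $\lambda$ unchanged, and maximize
over the $\tau\in T$ supported on $\{0,\ldots,k\}$. Report the even and odd parts
of the maximum as the two function values. Report
$-\sum_{n\ \mathrm{even}}\tau_n\xi_n$ and $\sum_{n\ \mathrm{odd}}\tau_n\xi_n$ as the
two gradients. This uses only $\xi_0,\ldots,\xi_k$, which have already been chosen.

Next we find a problem that gives these answers. Consider the square matrix with
entries $\tilde b_n^T\tilde b_l$, for even $n\le d$ and odd $l\le d+1$. It is
bidiagonal, by (\ref{e-gram}). Its diagonal entries $\tilde b_n^T\tilde b_{n+1}$
equal $(\pi/4)\gamma^{2n+1}$ for $n<d$ and $(\pi/4)\gamma^{2d+1}/(1+\rho)$ for
$n=d$, so it is nonsingular. By (ii), the $\xi_n$ of each parity are therefore
linearly independent, as are the $\tilde b_n$ of each parity, and
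\begin{align*}
\reals^m&=\operatorname{span}\{\xi_l\mid l\mbox{ odd}\}
\oplus\{\xi_n\mid n\mbox{ even}\}^\perp\\
&=\operatorname{span}\{\tilde b_l\mid l\mbox{ odd}\}
\oplus\{\tilde b_n\mid n\mbox{ even}\}^\perp .
\end{align*}
Let $R$ send $\xi_l$ to $\tilde b_l$ for odd $l$, and let it map the second summand
of the first line isomorphically onto the second summand of the second line. For
even $n$ the identity $\tilde b_n^TRy=\xi_n^Ty$ holds on the first summand by (ii),
and on the second because both sides vanish. Hence
\[
R^T\tilde b_n=\xi_n\quad(n\mbox{ even}),\qquad
R^{-1}\tilde b_l=\xi_l\quad(l\mbox{ odd}).
\]

Since $(g\circ R)^*(q)=g^*(R^{-T}q)$, the problem $(h\circ R,g\circ R)$ is described
by (\ref{e-Phi}) with $\xi_n$ in place of $\tilde b_n$ in the definition of $w_n$.
By (i), the image of $\zeta_k$ under $(y,q)\mapsto(Ry,R^{-T}q)$ has depth at most
$k$. The first claim of lemma \ref{l-chain} now shows that all our answers were the
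true oracle answers for $(h\circ R,g\circ R)$. The method is deterministic, so it
outputs $\zeta_K$ on this problem. The second claim of the lemma gives
$\Hc(\zeta_K)\ge\raff^K\Hc(0)>0$.

Finally, the change of variables fixes the starting point $0$. An affine invariant
method therefore reaches the same value of $\Hc$ on $(h,g)$ as on
$(h\circ R,g\circ R)$, and for such a method we may take $R=I$. \qed

\end{document}
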